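# Removing Community-Size Bias from Markov-Process Priors for Temporal Networks: A Threshold at Three Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a standard model of evolving communities, each node either keeps its community assignment, with a probability called the "laziness", or draws a new one from a "null distribution". Faust, Amini, and Porter observed that uniform priors on these two parameters make large and small communities increasingly unlikely over time. We ask whether a different prior on the null distribution can remove this bias exactly, so that the vector of community sizes is uniformly distributed in every layer. For uniformly distributed laziness, we prove that this is possible if and only if there are at most three communities, and we give the unique prior in closed form. More generally, we settle the question for every number $k$ of communities and every $\mathrm{Beta}(c,1)$ laziness with $c\ge1$. Equivalently, we determine all concentration parameters $c\ge1$ for which the uniform distribution on a simplex is the distribution of the mean of a Dirichlet process. We also prove that, for uniform laziness and every $k$, the size distribution of each individual community can be preserved exactly. The obstruction for $k\ge4$ is therefore invisible in histograms of the size of one community.

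## 1. Introduction

Bayesian detection of communities in a temporal network requires a prior on the evolution of community assignments, and such a prior makes implicit assumptions about community sizes. For a single layer, a common neutral choice gives the same probability to every vector of community sizes. It is natural to want this property in later layers as well.

Faust, Amini, and Porter [5] showed numerically that two Markov-process priors lose this property. One of them is the model of Bazzi et al. [1], equipped with uniform priors on its laziness and its null distribution. Faust et al. responded by introducing a layerwise-exchangeable count-splitting (LECS) prior. For two communities and a fixed retention probability, they proved that its limiting size distribution is nearly flat. For five communities and 50 nodes, they found that the inverse participation ratio (IPR) of the size of a community grows over five layers from 4.35% to 4.85% for the Bazzi et al. model, and to 4.43% for the LECS prior.

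This leaves open whether the bias belongs to the Bazzi et al. model or only to the prior that was placed on its null distribution. We show that the answer depends on the number $k$ of communities. For $k\le3$, exactly one prior on the null distribution removes the bias, and it does so for every number of nodes and every layer. For $k\ge4$, every prior fails in the second layer. Nevertheless, for every $k$, there is a prior that keeps the single-layer histograms and IPRs of [5] exactly constant in time.

The question is an inverse problem for means of Dirichlet processes. The community proportions follow a chain of the type studied by Feigin and Tweedie [7], whose stationary distribution is described by the Markov–Krein (or Cifarelli–Regazzini) identity [4, 11, 13]. In one dimension, this identity can be inverted by taking boundary values [11], and Gaffi, Lijoi, and Prünster [8] studied how to obtain a prescribed distribution of the mean. In particular, the solution for two communities is essentially known [2, 8, 10]. Mergny [14] recently proved closure properties of the set of one-dimensional Dirichlet means. In several dimensions, Kerov and Tsilevich [12] and Regazzini et al. [16] studied the forward problem. The solution for $c=k$ is a case of Sethuraman's identity [17], and other random updates that preserve Dirichlet distributions appear in [3, 6]. To our knowledge, the existence of a solution for $k\ge3$ and $c<k$ has not been classified before. The difficulty is positivity: the identity determines all moments of a candidate prior, but they need not be the moments of a probability distribution.

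Section 2 fixes notation, and Section 3 describes the model. In Section 4, we prove the classification. In Section 5, we give two relaxations that work for every $k$. Section 6 discusses limitations and open questions. The appendices contain supporting calculations.

## 2. Notation

We write $[k]=\{1,\dots,k\}$ and assume that $k\ge2$. The probability simplex in $\mathbb R^k$ is $\Delta^{k-1}$, and its vertices are $e_1,\dots,e_k$. The set $\mathcal C_n^k$ consists of the vectors in $\mathbb Z_{\ge0}^k$ with sum $n$. For $b\in\mathbb Z_{\ge0}^k$, let $|b|=\sum_r b_r$, $b!=\prod_r b_r!$, and $\lambda^b=\prod_r\lambda_r^{b_r}$. The rising factorial is $(c)_j=c(c+1)\cdots(c+j-1)$.

A temporal network has $n$ nodes, and $g_{(i,\ell)}\in[k]$ is the community of node $i$ in layer $\ell$. The size of community $r$ in layer $\ell$ is $n_r^{(\ell)}$, and $\boldsymbol n^{(\ell)}=(n_1^{(\ell)},\dots,n_k^{(\ell)})$. Throughout, $X\sim\mathrm{Dir}(1,\dots,1)$ is uniform on $\Delta^{k-1}$.

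## 3. Markov-Process Priors and Community-Size Bias

### 3.1. The Model

Fix $c>0$ and a probability distribution $H$ on $\Delta^{k-1}$. Sample $X$ and, independently for each $\ell\ge2$, sample a laziness $\alpha_\ell\sim\mathrm{Beta}(c,1)$ and an independent null distribution $\kappa^{(\ell)}\sim H$. Given these parameters, the nodes evolve independently according to
$$
g_{(i,1)}\sim X,\qquad \mathbb P\big(g_{(i,\ell)}=r\mid g_{(i,\ell-1)}=s\big)=\alpha_\ell\mathbb 1\{r=s\}+(1-\alpha_\ell)\kappa_r^{(\ell)}. \tag{3.1}
$$
The "Bazzi et al. prior" of [5] has $c=1$ and $H=\mathrm{Dir}(1,\dots,1)$. Larger values of $c$ make the assignments more persistent.

Given the parameters, the labels in layer $\ell$ are independent with distribution $X^{(\ell)}$, where
$$
X^{(1)}=X,\qquad X^{(\ell)}=\alpha_\ell X^{(\ell-1)}+(1-\alpha_\ell)\kappa^{(\ell)}. \tag{3.2}
$$
The vector $\boldsymbol n^{(1)}$ is uniform on $\mathcal C_n^k$ [5, Proposition 3.1]. We call the model **unbiased** if $\boldsymbol n^{(\ell)}$ is uniform on $\mathcal C_n^k$ for all $n$ and $\ell$. We call it **marginally unbiased** if $n_r^{(\ell)}$ has the same distribution as $n_r^{(1)}$ for all $n$, $r$, and $\ell$.

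### 3.2. A Criterion for Unbiasedness

Let $F_{k,c}(\lambda)=\mathbb E[(\lambda\cdot X)^{-c}]$ for $\lambda\in(0,\infty)^k$, and define numbers $L_b$ by
$$
\sum_{b\ne0}L_b\lambda^b=\log\sum_{b}\frac{(c)_{|b|}}{(k)_{|b|}}\lambda^b=\log F_{k,c}(\mathbf 1-\lambda). \tag{3.3}
$$
The second equality follows from $\mathbb E X^b=b!/(k)_{|b|}$.

The next two statements are versions of the Markov–Krein identity and its one-dimensional inversion [4, 11, 12]. We prove them in Appendix A.

**Proposition 3.1.** *Let $\kappa\sim H$.*

*(a) For a given $n$, the vector $\boldsymbol n^{(2)}$ is uniform on $\mathcal C_n^k$ if and only if*
$$
c\,\frac{(|b|-1)!}{b!}\,\mathbb E\kappa^b=L_b\qquad\text{for }1\le|b|\le n. \tag{3.4}
$$

*(b) The model is unbiased if and only if*
$$
-\log F_{k,c}(\lambda)=c\,\mathbb E\log(\lambda\cdot\kappa)\qquad\text{for all }\lambda\in(0,\infty)^k. \tag{3.5}
$$

*(c) Let $G(z)=\mathbb E[(z-X_1)^{-c}]$ for $\operatorname{Im}z>0$. The model is marginally unbiased if and only if $G(z)=\exp(-c\,\mathbb E\log(z-\kappa_r))$ for every $r$.*

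**Lemma 3.2.** *Let $0<c\le1$. If $\mathbb P(\kappa_r>x)=-\arg G(x+\mathrm i0)/(\pi c)$ for $0<x<1$, then $\kappa_r$ satisfies the identity in Proposition 3.1(c).*

## 4. Classification of the Unbiased Models

**Theorem 4.1.** *Let $c\ge1$. There is a distribution $H$ for which the model is unbiased if and only if one of the following conditions holds:*

- *$c=k$;*
- *$k=2$ and $c\le2$;*
- *$k=3$ and $c\le3/2$.*

*In these cases, $H$ is unique and is invariant under relabeling of the communities. In all other cases, $\boldsymbol n^{(2)}$ is non-uniform for every $H$ and every $n\ge\max\{k,7\}$.*

*In particular, for uniformly distributed laziness, the bias can be removed if and only if $k\le3$.*

Uniqueness and symmetry follow from (3.4), which fixes all moments of $H$. For $c=k$, the series (3.3) equals $-\sum_r\log(1-\lambda_r)$, so the uniform distribution on the vertices satisfies (3.5). We treat two communities in Section 4.1, the impossible cases in Section 4.2, and three communities in Section 4.3.

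### 4.1. Two Communities

For $k=2$, the two notions of unbiasedness coincide. We include $c<1$ here because we need it in Section 4.3. For $0<x<1$, direct integration gives
$$
G(x+\mathrm i0)=\frac{x^{1-c}+e^{-\mathrm i\pi c}(1-x)^{1-c}}{1-c}\quad(0<c<1),\qquad G(x+\mathrm i0)=\log\frac{x}{1-x}-\mathrm i\pi\quad(c=1).
$$
In both cases, the argument increases continuously from $-\pi c$ to $0$. Lemma 3.2 therefore gives an atomless solution $H_{2,c}$ of (3.5). For $c=1$, the variable $\log(\kappa_1/\kappa_2)$ is Cauchy with scale $\pi$.

For $1<c<2$, direct integration gives $F_{2,c}=(\lambda_1\lambda_2)^{1-c}F_{2,2-c}$. The solution is then
$$
cH_{2,c}=(c-1)(\delta_{e_1}+\delta_{e_2})+(2-c)H_{2,2-c}.
$$

### 4.2. Obstructions from Moments

The left-hand side of (3.4) is non-negative. The impossibility part of Theorem 4.1 thus follows from the next result.

**Proposition 4.2.** *If $c\ge1$ and $(k,c)$ is not listed in Theorem 4.1, then $L_b<0$ for some $b$ with $|b|\le\max\{k,7\}$.*

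*Proof.* For $j\le k$, let $\mu_j=L_{e_1+\dots+e_j}/(j-1)!$. Modulo the squares $\lambda_r^2$, the sum inside the logarithm in (3.3) equals $K(\lambda_1+\dots+\lambda_k)$, where
$$
K(t)=\sum_{j\ge0}\frac{(c)_j}{(k)_j}\frac{t^j}{j!}.
$$
Hence $\mu_j$ is the coefficient of $t^{j-1}$ in $w=K'/K$. Kummer's equation $tK''+(k-t)K'=cK$ gives $t(w'+w^2)+(k-t)w=c$. Therefore
$$
\mu_1=\frac ck,\qquad (k+j)\mu_{j+1}=\mu_j-\sum_{i=1}^j\mu_i\mu_{j+1-i}. \tag{4.1}
$$
In particular,
$$
\mu_2=\frac{\mu_1(1-\mu_1)}{k+1},\qquad \mu_3=\frac{\mu_2(1-2\mu_1)}{k+2}. \tag{4.2}
$$
If $c>k$, then $\mu_2<0$. If $k\ge3$ and $k/2<c<k$, then $\mu_3<0$. It remains to consider $k\ge4$ and $1\le c\le k/2$.

Suppose that $k\ge5$ and that $\mu_1,\dots,\mu_k\ge0$. Then $\mu_1,\dots,\mu_{k-1}$ are positive, because a first zero at an index $j\in\{3,\dots,k-1\}$ would give $\mu_{j+1}<0$ in (4.1). For $j\le k-1$, set
$$
r_j=\frac{\mu_{j+1}}{\mu_j},\qquad S_j=\sum_{i=1}^j\frac{\mu_i\mu_{j+1-i}}{\mu_j},\qquad\text{so that}\quad r_j=\frac{1-S_j}{k+j}.
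$$
If $j\le k-2$ and $r_1\ge\dots\ge r_j$, then
$$
S_{j+1}=\mu_1+\sum_{i=1}^j\frac{\mu_i\mu_{j+1-i}}{\mu_j}\,\frac{r_{j+1-i}}{r_j}\ \ge\ S_j+\mu_1\frac{r_1}{r_j}. \tag{4.3}
$$
Here we kept the ratio $r_1/r_j$ in the term $i=j$ and bounded the other ratios below by $1$. It follows that $r_{j+1}<r_j$. By induction, (4.3) holds for all $j\le k-2$, and $S_j\ge j\mu_1$. Because $(k-2)\mu_1\le S_{k-2}<1$ and $\mu_1\ge1/k$,
$$
\frac{r_1}{r_{k-2}}\ge\frac{2k-2}{k+1}\cdot\frac{1-\mu_1}{1-(k-2)\mu_1}\ge\frac{(k-1)^2}{k+1}>2.
$$
Now (4.3) gives $S_{k-1}>k\mu_1=c\ge1$. Thus $\mu_k<0$, which is a contradiction.

For $k=4$, these moments do not suffice. In Appendix B, we show that $L_{(1,1,1,1)}<0$ or $L_{(2,2,2,1)}<0$ whenever $1\le c\le2$. For example, $4^7L_{(2,2,2,1)}=-2/875$ when $c=1$. ∎

### 4.3. Three Communities

The following theorem completes the proof of Theorem 4.1.

**Theorem 4.3.** *Let $k=3$ and $1\le c\le3/2$. Then (3.5) has a solution $H$. It gives mass $(c-1)/c$ to each edge of the triangle and mass $(3-2c)/c$ to the interior.*

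*For $c=1$, the solution has the following form. Let $\gamma$ be the symmetric function on $\mathbb R^3$ that is given for $v_1<v_2<v_3$ by*
$$
\gamma(v)=\frac{\arctan A_1+\arctan A_2-\arctan(A_1+A_2)}{4\pi^3},\qquad A_j=\frac{2\pi(e^{v_{j+1}}-e^{v_j})}{\det\,[\,1,\ v_i,\ e^{v_i}\,]_{i=1}^3}. \tag{4.4}
$$
*Then $\gamma(v_1,v_2,0)$ is a probability density on $\mathbb R^2$. Sample $(v_1,v_2)$ from it, set $v_3=0$, and independently sample standard exponential variables $E_1,E_2,E_3$. The distribution $H$ is that of*
$$
\kappa_r=\frac{E_re^{v_r}}{E_1e^{v_1}+E_2e^{v_2}+E_3e^{v_3}}. \tag{4.5}
$$

We obtain $\gamma$ from boundary values of $\log F_{3,c}$ on a complex domain. The first step is to show that the relevant factor of $F_{3,c}$ has no zeros there.

**Preliminaries.** Represent $X$ as a normalized vector of independent exponential variables, and use $x^{-c}=\Gamma(c)^{-1}\int_0^\infty t^{c-1}e^{-tx}\,dt$. For $0<c<k$, this gives
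$$
F_{k,c}(\lambda)=\frac{\Gamma(k)}{\Gamma(c)\Gamma(k-c)}\int_0^\infty\frac{t^{c-1}\,dt}{\prod_r(1+t\lambda_r)}. \tag{4.6}
$$

Now let $k=3$ and $p=c-1\in[0,1/2]$. Put $z_j=e^{u_j}=1/\lambda_j$ and $\varphi_j=(e^{pu_j}-1)/p$, with $\varphi_j=u_j$ if $p=0$. Define
$$
D(u)=\det\,[\,1,\ \varphi_j,\ z_j\,]_{j=1}^3,\qquad V(u)=\prod_{i<j}(u_j-u_i),\qquad\Psi=D/V.
$$
The function $(z^p-1)/p$ is a positive multiple of $\int_0^\infty t^p[(1+t)^{-1}-(z+t)^{-1}]\,dt$. Taking its second divided difference and comparing with (4.6) shows that $F_{3,c}$ is a positive multiple of $z_1z_2z_3\,\Psi(u)V(u)/V(z)$. Apart from $\Psi$, this is a product of positive factors that each involve at most two variables. With $\Lambda=-\log F_{3,c}$, we therefore have
$$
T(u):=\partial_{u_1}\partial_{u_2}\partial_{u_3}\log\Psi=\lambda_1\lambda_2\lambda_3\,\partial_{\lambda_1}\partial_{\lambda_2}\partial_{\lambda_3}\Lambda. \tag{4.7}
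$$

We also use the Gelfand–Tsetlin integral for a $3\times3$ determinant. For $p>0$, it states that
$$
\Psi(u)=\frac1p\int_0^p\!\int_p^1\!\int_{q_1}^{q_2}e^{s\cdot u}\,dt\,dq_2\,dq_1,\qquad s=(t,\ q_1+q_2-t,\ c-q_1-q_2), \tag{4.8}
$$
as one verifies by performing the integrations. For $p=0$, set $q_1=0$ and omit $p^{-1}\int_0^p dq_1$. Let $Q$ be the domain of integration. On $Q$, we have $s\in[0,1]^3$ and $s_1+s_2+s_3=c$. Thus $\Psi$ is entire, symmetric, and positive on $\mathbb R^3$, and
$$
\Psi(u+\zeta\mathbf 1)=e^{c\zeta}\Psi(u)\qquad(\zeta\in\mathbb C). \tag{4.9}
$$

**Lemma 4.4.** *The function $\Psi$ has no zeros in $\Omega=\{u\in\mathbb C^3:|\operatorname{Im}u_j|\le\pi\text{ for all }j\}$. The continuous branch $\Phi=\log\Psi$ on $\Omega$ that is real on $\mathbb R^3$ has a bounded imaginary part.*

*Proof.* Fix $u\in\mathbb R^3$ and $\theta\in[-\pi,\pi]^3$. Both claims follow if we find $m\in[-c\pi,c\pi]$ such that
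$$
\operatorname{Re}\big(e^{-\mathrm irm}\Psi(u+\mathrm ir\theta)\big)>0\qquad\text{for }0<r\le1. \tag{4.10}
$$
If the $\theta_j$ are equal, this follows from (4.9). Otherwise, assume by symmetry that $\theta_1\le\theta_2\le\theta_3$. On $Q$, the function
$$
s\cdot\theta=c\theta_2+s_3(\theta_3-\theta_2)-s_1(\theta_2-\theta_1)
$$
ranges over an interval $[x_-,x_+]\subseteq[-c\pi,c\pi]$ with $0<x_+-x_-\le2\pi$. By (4.8),
$$
\Psi(u+\mathrm ir\theta)=\int_{x_-}^{x_+}e^{\mathrm irx}f(x)\,dx,
$$
where $f$ is continuous on $[x_-,x_+]$ and positive in its interior. Marginals of log-concave functions are log-concave [15], so $f$ is log-concave.

Moreover, $f$ vanishes at one endpoint at least. Otherwise, two facets of $Q$ would be level sets of $s\cdot\theta$. For $p=0$, this is impossible because $Q$ is a triangle. For $p>0$, the facets lie in level sets of $q_1$, $q_2$, $t-q_1$, and $t-q_2$, whereas $q_1$ and $q_2$ have equal coefficients in $s\cdot\theta$.

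Let $x_0$ maximize $f$. For $0<y<f(x_0)$, the set $I_y=\{f\ge y\}$ is an interval that contains $x_0$. Its midpoint $m_y$ lies in $J=[(x_-+x_0)/2,(x_0+x_+)/2]$, which has length at most $\pi$. Let $m$ be the center of $J$. The left-hand side of (4.10) then equals
$$
\int_0^{f(x_0)}\frac2r\,\sin\frac{r|I_y|}2\,\cos\big(r(m_y-m)\big)\,dy.
$$
Both trigonometric factors are non-negative. As $y\downarrow0$, the $I_y$ are proper subintervals of $[x_-,x_+]$ whose endpoints converge to $x_\pm$. For small $y$, we thus have $0<|I_y|<2\pi$, and $I_y$ is neither $[x_-,x_0]$ nor $[x_0,x_+]$. Then $m_y$ is interior to $J$, and both factors are positive. ∎

**Lemma 4.5.** *Let $\sigma(x)=e^x/(1+e^x)^2$. There is a bounded symmetric function $\gamma\ge0$ on $\mathbb R^3$, invariant under translations along $\mathbf 1$, such that*
$$
T(u)=\int_{\mathbb R^3}\gamma(v)\prod_{j=1}^3\sigma(v_j-u_j)\,dv\qquad(u\in\mathbb R^3). \tag{4.11}
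$$

*Proof.* If $p=1/2$, then $D=2V(\sqrt z)$, so $T=0$ and we take $\gamma=0$. Let $p<1/2$.

A bounded function $h$ that is continuous on the strip $|\theta|\le\pi$ and harmonic inside it satisfies the Poisson formula
$$
h(u,\theta)=\frac1{4\pi}\sum_{\epsilon=\pm1}\int_{\mathbb R}\frac{\cos(\theta/2)\,h(v,\epsilon\pi)}{\cosh((u-v)/2)-\epsilon\sin(\theta/2)}\,dv.
$$
The $\theta$-derivative of the kernel at $\theta=0$ is $\epsilon\,\sigma(v-u)/(2\pi)$. By Lemma 4.4, we can apply this formula to $\operatorname{Im}\Phi(u+\mathrm i\theta)$ in each of the three variables. At $\theta=0$, we have $\partial_{\theta_1}\partial_{\theta_2}\partial_{\theta_3}\operatorname{Im}\Phi=-T$. We obtain (4.11) with
$$
\gamma(v)=-\frac1{8\pi^3}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\operatorname{Im}\Phi(v+\mathrm i\pi\epsilon). \tag{4.12}
$$
This function is bounded, continuous, and symmetric. It is translation-invariant along $\mathbf 1$ by (4.9).

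It remains to determine the sign of $\gamma$. Let $v_1<v_2<v_3$. The terms $\epsilon$ and $-\epsilon$ in (4.12) are equal. Applying (4.9) to the four terms with $\epsilon_1\epsilon_2\epsilon_3=1$ gives
$$
-4\pi^3\gamma(v)\equiv\arg\Big(e^{-2\pi\mathrm ip}\prod_j\Psi(v+2\pi\mathrm ie_j)\Big)\pmod{2\pi}.
$$
The denominators of $\Psi$ do not affect this argument, because $V(v)>0$ and
$$
\prod_j\frac{V(v+2\pi\mathrm ie_j)}{V(v)}=\prod_{i<j}\Big(1+\frac{4\pi^2}{(v_j-v_i)^2}\Big)>0.
$$

For the numerators, write $D(v)=\sum_j\varphi_jd_j>0$, where $(d_1,d_2,d_3)=(z_2-z_3,\ z_3-z_1,\ z_1-z_2)$ and $z_j=e^{v_j}$. Set $\tau_j=e^{pv_j}d_j/D(v)$. Then $\tau_1+\tau_2+\tau_3=p$ and $\tau_1\tau_2\tau_3>0$. A shift by $2\pi\mathrm ie_j$ changes only the entry $\varphi_j$ of the determinant, so
$$
\frac{D(v+2\pi\mathrm ie_j)}{D(v)}=1+\mathrm i\beta e^{\mathrm i\pi p}\tau_j,\qquad\beta=\frac{2\sin\pi p}{p},
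$$
with $\beta=2\pi$ if $p=0$. Using $1+\mathrm i\beta e^{\mathrm i\pi p}p=e^{2\pi\mathrm ip}$, we find that $-4\pi^3\gamma(v)$ is an argument of
$$
e^{-2\pi\mathrm ip}\prod_j\big(1+\mathrm i\beta e^{\mathrm i\pi p}\tau_j\big)=1-\beta^2\sum_{i<j}\tau_i\tau_j-\mathrm i\beta^3e^{\mathrm i\pi p}\tau_1\tau_2\tau_3. \tag{4.13}
$$
The imaginary part of (4.13) is $-\beta^3\cos(\pi p)\,\tau_1\tau_2\tau_3\ne0$. Hence $\gamma$ has no zeros on the connected set $\{v_1<v_2<v_3\}$. By symmetry, it has one sign almost everywhere. By (4.11), this is the sign of $T(0)=L_{(1,1,1)}=2\mu_3$, which is positive by (4.2). ∎

*Proof of Theorem 4.3.* Let $\nu$ be the image under (4.5) of the product of $\gamma(v_1,v_2,0)\,dv_1dv_2$ and the distribution of $(E_1,E_2,E_3)$. It is a positive measure on the open triangle, although we do not yet know that it is finite. For $a\in(0,\infty)^3$,
$$
\mathbb E\,\frac{2\prod_ja_jE_j}{(a\cdot E)^3}=\int_0^\infty t^2\prod_j\frac{a_j}{(1+ta_j)^2}\,dt=\int_{\mathbb R}\prod_j\sigma(x+\log a_j)\,dx.
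$$
Take $a_j=e^{v_j-u_j}$ and integrate against $\gamma(v_1,v_2,0)$. Equations (4.7) and (4.11) give
$$
\partial_{\lambda_1}\partial_{\lambda_2}\partial_{\lambda_3}\Lambda=\int\frac{2\kappa_1\kappa_2\kappa_3}{(\lambda\cdot\kappa)^3}\,\nu(d\kappa). \tag{4.14}
$$

We integrate this identity, and the boundary terms supply the mass on the edges. By (4.6), $\partial_{\lambda_1}\Lambda$ is the mean of $t/(1+t\lambda_1)$ under the density that is proportional to $t^p/\prod_j(1+t\lambda_j)$. As $\lambda_3\to\infty$, we have $\lambda_3/(1+t\lambda_3)\uparrow1/t$. For $p>0$, monotone convergence and Section 4.1 thus give
$$
W(\lambda_1,\lambda_2):=\lim_{\lambda_3\to\infty}\partial_{\lambda_1}\Lambda=-\partial_{\lambda_1}\log F_{2,p}(\lambda_1,\lambda_2)=p\int\frac{\kappa_1\,H_{2,p}(d\kappa)}{\lambda_1\kappa_1+\lambda_2\kappa_2}.
$$
For $p=0$, the limiting normalizing integral is infinite and the limiting numerator is finite, so $W=0$. In both cases, $W\to0$ as $\lambda_2\to\infty$, because $H_{2,p}$ is atomless.

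Integrating (4.14) over $(\lambda_2,\infty)\times(\lambda_3,\infty)$ and using Tonelli's theorem yields
$$
\partial_{\lambda_1}\Lambda-W(\lambda_1,\lambda_2)-W(\lambda_1,\lambda_3)=\int\frac{\kappa_1}{\lambda\cdot\kappa}\,\nu(d\kappa).
$$
Define $cH$ as the sum of $\nu$ and a copy of $pH_{2,p}$ on each edge (with no edge terms if $p=0$). The last identity and its analogues for the other coordinates say that
$$
\partial_{\lambda_j}\Lambda=c\int\frac{\kappa_j}{\lambda\cdot\kappa}\,H(d\kappa)\qquad(j=1,2,3).
$$
By homogeneity, $\sum_j\lambda_j\partial_{\lambda_j}\Lambda=c$, so $H$ has mass $1$. Integrating from $\lambda=\mathbf 1$ gives (3.5). The stated masses follow from the definition of $H$.

Finally, let $c=1$. Then $2\pi(\tau_1,\tau_2,\tau_3)=(-A_2,\ A_1+A_2,\ -A_1)$. By (4.13) and continuity, $4\pi^3\gamma$ equals the numerator in (4.4) plus a constant $2\pi N$ on $\{v_1<v_2<v_3\}$, where $N\in\mathbb Z$. That numerator lies in $(0,\pi/2)$. Positivity of $\gamma$ gives $N\ge0$, and finiteness of $\nu$ gives $N=0$. ∎

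## 5. Relaxations for Any Number of Communities

We now take the laziness to be uniform on $[0,1]$. One can avoid the obstruction for $k\ge4$ either by considering one community at a time or by letting the null distribution depend on the laziness.

### 5.1. The Size of One Community

**Theorem 5.1.** *Let $c=1$. For every $k\ge2$, there is a permutation-invariant $H$ for which the model is marginally unbiased. That is, for all $n$, $r$, and $\ell$,*
$$
\mathbb P\big(n_r^{(\ell)}=i\big)=\binom{n-i+k-2}{k-2}\Big/\binom{n+k-1}{k-1}\qquad(0\le i\le n).
$$
*A distribution $H$ has this property if and only if each $B(\kappa_r)$ is a centered Cauchy variable with scale $\pi$, where*
$$
B(x)=\log\frac x{1-x}+\sum_{j=1}^{k-2}\frac1{j(1-x)^j}.
$$

*Proof.* The density of $X_1$ is $(k-1)(1-x)^{k-2}$. Polynomial division gives
$$
\mathrm{p.v.}\!\int_0^1\frac{(1-t)^{k-2}}{x-t}\,dt=(1-x)^{k-2}B(x), \tag{5.1}
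$$
so $G(x+\mathrm i0)=(k-1)(1-x)^{k-2}(B(x)-\mathrm i\pi)$. Because $B'(x)=x^{-1}(1-x)^{1-k}$, the function $B$ increases from $-\infty$ to $\infty$. By Lemma 3.2, the distribution with density
$$
\rho(x)=\frac{B'(x)}{\pi^2+B(x)^2}
$$
satisfies the identity in Proposition 3.1(c). Expanding that identity at infinity determines all moments of $\kappa_r$. This proves the last statement and shows that $\rho$ has mean $1/k$.

For $k\le3$, existence follows from Theorem 4.1. For $k\ge4$, we must couple $k$ variables with density $\rho$ so that their sum is $1$. We use a theorem of Wang and Wang [18]; see also [19, Section 2.2]. It states that a distribution with a monotone density on $[0,1]$ and mean in $[1/k,\,1-1/k]$ is the common marginal of $k$ random variables with a constant sum. In Appendix C, we prove that $\rho$ is decreasing for $k\ge4$. The coupling therefore exists, and its sum is $k\cdot(1/k)=1$. A uniformly random permutation of its coordinates gives $H$. ∎

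### 5.2. Null Distributions That Depend on the Laziness

The next construction randomizes the integer parameter in a known distributional equation for the Dirichlet process [6, equation (3)].

**Proposition 5.2.** *Independently for each layer, sample an integer $M\ge1$ with*
$$
\mathbb P(M=m)=\frac{k-1}{(k+m-2)(k+m-1)}.
$$
*Given $M$, independently sample $\alpha\sim\mathrm{Beta}(k,M)$ and $b\sim\mathrm{Unif}(\mathcal C_M^k)$. Then sample $\kappa\sim\mathrm{Dir}(b)$, where $\kappa_r=0$ if $b_r=0$. The laziness $\alpha$ is uniform on $[0,1]$, and the resulting model (3.1) is unbiased.*

*Proof.* The density of $\alpha$ is
$$
\alpha^{k-1}\sum_{m\ge1}\binom{k+m-3}{m-1}(1-\alpha)^{m-1}=1.
$$
Given $M$ and $b$, the gamma representation of Dirichlet vectors shows that $\alpha X+(1-\alpha)\kappa\sim\mathrm{Dir}(\mathbf 1+b)$. This is the posterior distribution of $X$ after observing $M$ labels with counts $b$, and these counts are uniform on $\mathcal C_M^k$. Averaging over $b$ therefore returns $\mathrm{Dir}(\mathbf 1)$. By (3.2), every $X^{(\ell)}$ is uniform. ∎

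## 6. Conclusions and Discussion

The single-layer bias that Faust et al. [5] observed in the Bazzi et al. model can be removed exactly for two or three communities by changing only the prior on the null distribution. For four or more communities, such a change can still correct the size distribution of each community, but it cannot correct their joint distribution. Comparisons of temporal priors should therefore examine joint size statistics as well as one-community histograms. In the language of Dirichlet processes, the admissible concentration parameters need not form an interval. For example, the uniform distribution on a triangle is a Dirichlet mean for $c=3/2$ and for $c=3$, but for no value in between.

Our results concern prior distributions of sizes in a single layer. They do not address sizes that are summed over layers, and we have not tested the new priors in community detection. We have also not classified the range $0<c<1$ for $k\ge3$. Finally, the coupling in Theorem 5.1 comes from an existence theorem when $k\ge4$, and a simple sampler for it would be useful in applications.

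## Appendix A. Proofs of Proposition 3.1 and Lemma 3.2

*Proof of Proposition 3.1.* For $|b|=n$, we have $\mathbb P(\boldsymbol n^{(\ell)}=b)=(n!/b!)\,\mathbb E[(X^{(\ell)})^b]$. The coordinates of $X^{(\ell)}$ sum to $1$, so its moments of degree $n$ determine those of lower degree. Thus $\boldsymbol n^{(2)}$ is uniform if and only if $X^{(2)}$ and $X$ have the same moments up to degree $n$.

We use the moment recursion of Hjort and Ongaro [9]. Let $U_j=\frac{(c)_j}{j!}\mathbb E[(\lambda\cdot X)^j]$, define $U_j'$ in the same way from $X^{(2)}$, and let $P_j=\mathbb E[(\lambda\cdot\kappa)^j]$. The binomial theorem and the beta integral give
$$
(c+j)U_j'=c\sum_{i=0}^jU_iP_{j-i}.
$$
Hence $U_j'=U_j$ for $j\le n$ if and only if $jU_j=c\sum_{i<j}U_iP_{j-i}$ for $j\le n$. Equivalently,
$$
\log\sum_{j\ge0}U_jt^j\equiv c\sum_{j\ge1}\frac{P_jt^j}{j}\pmod{t^{n+1}}.
$$
Comparing coefficients of $\lambda^b$ proves (a).

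If all moments agree, then every $X^{(\ell)}$ has the distribution of $X$, by induction in (3.2). Equation (3.4) for all $b$ is equivalent to (3.5) near $\mathbf 1$, and hence everywhere by analyticity. This proves (b). Each coordinate in (3.2) evolves on its own, and $n_r^{(\ell)}$ is binomial given $X_r^{(\ell)}$. The same argument with $\lambda=e_r$ and $t=1/z$ proves (c). ∎

*Proof of Lemma 3.2.* For $\operatorname{Im}z>0$, the value $G(z)$ lies in the convex sector $-\pi c<\arg<0$. The holomorphic functions $\log G(z)$ and $-c\,\mathbb E\log(z-\kappa_r)$ therefore both have bounded imaginary parts. Their imaginary parts have the same boundary values almost everywhere: $-\pi c$ for $x<0$, zero for $x>1$, and $-\pi c\,\mathbb P(\kappa_r>x)$ in between. The two functions thus differ by a real constant. Letting $z\to\mathrm i\infty$ shows that this constant is $0$. ∎

## Appendix B. The Obstruction for Four Communities

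Let $k=4$ and $1\le c\le2$. If $Y\sim\mathrm{Beta}(c,4-c)$, then the sum inside the logarithm in (3.3) is $\mathbb E\prod_r(1-Y\lambda_r)^{-1}$. Put $Z=4Y-c$ and $M_j=\mathbb EZ^j$, so that $M_1=0$. We have
$$
1-4Y\lambda_r=(1-c\lambda_r)(1-Z\xi_r),\qquad \xi_r=\frac{\lambda_r}{1-c\lambda_r}=\lambda_r+c\lambda_r^2+\cdots.
$$
Let $C_j$ be the coefficient of $(\xi_1\xi_2\xi_3\xi_4)\,\xi_1\cdots\xi_j$ in $\log\sum_bM_{|b|}\xi^b$. Then
$$
4^4L_{(1,1,1,1)}=C_0,\qquad 4^7L_{(2,2,2,1)}=C_3+3cC_2+3c^2C_1+c^3C_0. \tag{B.1}
$$
Expanding the logarithm and counting decompositions of each multi-index into parts of size at least $2$ gives
$$
\begin{aligned}
C_0&=M_4-3M_2^2, & C_2&=M_6-8M_4M_2-5M_3^2+11M_2^3,\\
C_1&=M_5-7M_3M_2, & C_3&=M_7-9M_5M_2-13M_4M_3+51M_3M_2^2.
\end{aligned}
$$

Let $d=4-2c$ and $w=c(4-c)$, so that $d^2=16-4w$. Integration by parts against the beta density gives $(j+4)M_{j+1}=j(dM_j+wM_{j-1})$. Therefore
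$$
M_2=\frac w5,\qquad M_3=\frac{dw}{15},\qquad M_4=\frac{w(16-w)}{35},\qquad M_5=\frac{2dw(12+w)}{105},
$$
$$
M_6=\frac{w(384-16w-11w^2)}{189},\qquad M_7=\frac{dw(1920+136w-37w^2)}{1575}.
$$
Substitution yields
$$
C_0=\frac{2w(40-13w)}{175},\qquad C_1=\frac d2C_0,\qquad C_2=\frac{wR_2(w)}{23625},\qquad C_3=\frac{dwR_3(w)}{7875},
$$
where $R_2(w)=48000-27680w+3884w^2$ and $R_3(w)=9600-5680w+811w^2$.

If $w>40/13$, then $L_{(1,1,1,1)}<0$. Otherwise, $3\le w\le40/13$. Both polynomials decrease on this interval, so $R_2\le R_2(3)=-84$ and $R_3\le R_3(3)=-141$. Write $c=1+\eta$ with $0\le\eta\le1$. Then
$$
d=2-2\eta,\qquad c^2(3-c)\le2+3\eta,\qquad 0\le40-13w\le1-13\eta.
$$
By (B.1),
$$
\begin{aligned}
\frac{7875\cdot4^7}{w}L_{(2,2,2,1)}&=dR_3+cR_2+180c^2(3-c)(40-13w)\\
&\le-282(1-\eta)-84+180(2-23\eta)\le-6.
\end{aligned}
$$
This completes the proof of Proposition 4.2. ∎

## Appendix C. Monotonicity of the Density $\rho$

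Let $k\ge4$. Put $y=kx$, $\omega=(1-x)^{k-2}$, and $P=B''/(B')^2=(y-1)\omega$. The derivative $\rho'$ has the sign of
$$
N=P(\pi^2+B^2)-2B.
$$
We show that $N<0$ on $(0,1)$.

**Step 1: Three estimates.** First,
$$
\omega B\le1. \tag{C.1}
$$
To see this, let $\psi(s)=(1-x+s)^{k-2}-(1-x-s)_+^{k-2}$. By (5.1), $\omega B\le\int_0^x\psi(s)\,ds/s$. The function $\psi$ is convex because $k\ge4$, and it satisfies $\psi(0)=0$ and $\psi(x)\le1$. Hence $\psi(s)/s\le1/x$.

Second,
$$
B\ge\log y+\tfrac34y+\tfrac3{16}y^2. \tag{C.2}
$$
Indeed, integrating the power series of $B'-1/x$ gives
$$
B=\log x+\sum_{j=1}^{k-2}\frac1j+\sum_{j\ge1}\binom{k-2+j}{j}\frac{x^j}{j}.
$$
The harmonic sum exceeds $\log k$ for $k\ge4$, and the first two terms of the last sum are at least $3y/4$ and $3y^2/16$.

Third, $\omega\ge e^{-y}$ for $y\le1$, and $\omega\le e^{-1/2}<0.61$ for $y\ge1$. The maximum of $P$ occurs at $y=2$ and equals $(1-2/k)^{k-2}\le1/4$.

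**Step 2: The range $y\le1$.** Here $P\le0$. For $y\le0.4$, we have $|P|\ge0.6e^{-0.4}>1/\pi$, so $|P|(\pi^2+B^2)>2|B|$. For $0.4\le y<1$, we have $\pi^2ye^{-y}>2$, so (C.2) gives
$$
-2B\le\frac{2(1-y)}y<\pi^2(1-y)e^{-y}\le\pi^2|P|.
$$
At $y=1$, we have $P=0$ and $B>0$. In each case, $N<0$.

**Step 3: The range $y>1$.** The ratio $N/P=\pi^2+B^2-2B/P$ tends to $-\infty$ as $y\downarrow1$. It also does so as $x\uparrow1$, because $B\to\infty$ and $PB\to(k-1)/(k-2)<2$. It therefore suffices to show that $N<0$ at each critical point of $N/P$.

Let $q=1+y(y-2)/k>0$. Direct differentiation gives $P^2+P'/B'=\omega^2q$, so
$$
\Big(\frac NP\Big)'=\frac{2B'\omega}{P^2}\big(\omega Bq-(y-1)\big).
$$
At a critical point, (C.1) gives $y-1\le q$. Equivalently, $(y-2)(1-y/k)\le0$. Thus $y\le2$ and $PB=(y-1)\omega B\le1$.

We also have $B\ge\frac{25}4P$. For $y\ge4/3$, this holds because (C.2) gives $B>1.6>25/16$. For $1<y\le4/3$, it holds because
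$$
B\ge\tfrac{15}{16}+\tfrac98(y-1)\ge\tfrac{63}{16}(y-1)>\tfrac{25}4\cdot0.61\,(y-1).
$$
The function $s\mapsto s(2-Ps)$ increases for $s\le1/P$. At a critical point, we therefore have
$$
B(2-PB)\ge\tfrac{25}4P\Big(2-\tfrac{25}{64}\Big)>10P>\pi^2P.
$$
Hence $N=\pi^2P-B(2-PB)<0$. ∎
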